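\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\mathrm{error}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}

\title{Sharp Rates and a Distribution-Free Separation\\ for Multitask Learning with Shared Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multitask learning of Boolean functions on $\bits^d$ when all tasks depend on the same $k$ unknown coordinates. For halfspaces with margin $\gamma$, Bairaktari, Blanc, Tan, Ullman and Zakynthinou gave a polynomial-time algorithm that uses $O(k^2/\gamma^2)$ samples-per-task and $O(k^2\log(d)/\gamma^2)$ samples in total. We give a one-pass, linear-time algorithm that uses $O(\min\{k/\gamma^2,\ \log(ek)/\gamma^4\})$ samples-per-task and $O(k\log(ed/k)/\gamma^2)$ samples in total. For every fixed margin these bounds are optimal up to constants, and a low-degree lower bound gives evidence that the exponents of $\gamma$ are right for efficient algorithms when $k\ge\gamma^{-4}$.

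We also show that every class with an efficient distribution-free learner using $c(k)\log d$ samples can be multitask learned efficiently with a number of samples-per-task independent of $d$, given enough tasks. Finally, we show that this reduction needs nearly as many tasks as it uses. This separates distribution-free attribute-efficient learning from multitask learning, which answers the open question of Bairaktari et al.\ under their hardness assumption.
\end{abstract}

\section{Introduction}

When many learning tasks depend on the same few features, the cost of finding those features can be divided among them. Each task should then need only enough data to choose a classifier once the features are known. This benefit is well understood statistically~\cite{Bax00,MPR16,ABB+24}, but the learners behind the general bounds search over all possible representations.

Bairaktari, Blanc, Tan, Ullman and Zakynthinou~\cite{BBTUZ22} asked how much of the benefit is available in polynomial time. Their main theorem shows, by a multitask version of boosting, that large-margin halfspaces over $k$ shared coordinates can be learned with a number of samples-per-task that does not depend on the dimension. They also constructed a class that is attribute-efficient learnable over a particular distribution but is hard to multitask learn, and asked whether there is such a separation for distribution-free learning.

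In this work we sharpen their main theorem to the optimal dependence on the dimension, the number of shared features and the accuracy, with an algorithm that runs in linear time. We then extend its qualitative conclusion to general concept classes, and prove the distribution-free separation.

\subsection{Our Results}

There are $n$ tasks. Task $i$ has its own distribution $D^{(i)}$ over $\bits^d\times\bits$, labeled by its own function $f^{(i)}$, and at most $k$ coordinates in total are relevant to $f^{(1)},\dots,f^{(n)}$. The learner sees $m$ samples from each task and must achieve error $\eps$ on average over the tasks. Formal definitions are in Section~\ref{sec:prelims}. In this overview the failure probability is a constant.

\medskip\noindent\textbf{Sharp Multitask Learning of Halfspaces.}
As in~\cite{BBTUZ22}, a halfspace $\sign(\theta\cdot x)$ has margin $\gamma$ if $|\theta\cdot x|\ge\gamma\|\theta\|_2$ on the whole cube. Such a function has at most $\gamma^{-2}$ relevant variables, so each task uses at most $s=\min\{k,\lfloor\gamma^{-2}\rfloor\}$ of the shared features.

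\begin{theorem}[Informal]\label{thm:intro-main}
Halfspaces with margin $\gamma$ over $k$ shared features can be multitask learned in one pass and $O(nmd)$ time with
\[
m=O\Big(\frac{s\log(ek/s)}{\gamma^2\eps}\Big)\ \text{ samples-per-task, provided that }\ nm=\Omega\Big(\frac{k\log(ed/k)}{\gamma^2\eps}\Big).
\]
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & Samples-per-task $m$ & Total samples $nm$\\
\hline
Simultaneous boosting~\cite{BBTUZ22} & $k^2\log^2(1/\eps)/(\gamma^2\eps)$ & $k^2\log(d)\log(1/\eps)/(\gamma^2\eps)$\\
Group norms, via~\cite{MPR14} & $k/(\gamma^2\eps^2)$ & $k\log(d)/(\gamma^2\eps^2)$\\
Experts, via~\cite{KAW12,HPT20} & $s\log(ek)/(\gamma^2\eps)$ & $sk\log(ed/k)/(\gamma^2\eps)$\\
Theorem~\ref{thm:main} & $s\log(ek/s)/(\gamma^2\eps)$ & $k\log(ed/k)/(\gamma^2\eps)$\\
\hline
Lower bound (Theorem~\ref{thm:info}) & $s\log(ek/s)/\eps$ & $k\log(ed/k)/\eps$\\
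\hline
\end{tabular}
\caption{Sample requirements up to constants, where $s=\min\{k,\lfloor\gamma^{-2}\rfloor\}$.}
\label{tab:compare}
\end{table}

Relative to~\cite{BBTUZ22}, this saves a factor of order at least $k\log^2(1/\eps)$ per task, $k\log(1/\eps)$ in total, and $k^2\log(1/\eps)/\gamma^2$ in time. For fixed $\gamma$ the per-task cost falls from $k^2$ to $\log k$, and both requirements match a lower bound that holds for all algorithms. The remaining factor $\gamma^{-2}$ appears to be computational. We show that lowering the exponent of $\gamma$ in the total (when $k\ge\gamma^{-2}$) or in the per-task bound (when $k\ge\gamma^{-4}$) would solve a testing problem on which all low-degree polynomials fail. This is evidence of hardness and not a proof of it, and for smaller $k$ we leave the best dependence on $\gamma$ open.

We know of no later paper that improves the theorem of~\cite{BBTUZ22}, but two older lines of work can be applied to it. Table~\ref{tab:compare} includes our translations of them. The first is group-norm regularization. The bounds of~\cite{KST12,MP12} charge $\log d$ to every task, while the inequality of~\cite{MPR14} gives Rademacher complexity $O(\sqrt{k/m}+\sqrt{k\log(d)/(nm)})$. Even with a faster rate in $\eps$, this is linear in $k$ per task. The second is multitask prediction with experts~\cite{ABR07,KAW12,HPT20}, where regret $O(\sqrt{T(k\log(ed/k)+n\log(ek))})$ is achievable over $T$ rounds. Treating literals as experts and updating only on mistakes gives the third row, since each task has a literal with advantage $\gamma/\sqrt s$. This is logarithmic in $k$ per task but loses a factor $s$, which can be as large as $k$, in the total. Theorem~\ref{thm:intro-main} avoids both losses. Its form resembles the rates for doubly sparse regression~\cite{CZZ19}, which rely on assumptions about the design.

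Our algorithm also works when the tasks do not all share their features. Without knowing $k$, a single run gives a similar guarantee for \emph{every subset} of tasks that shares few features, whatever the other tasks look like (Theorem~\ref{thm:subsets}).

The algorithm is a naive Bayes classifier that is updated only on its mistakes, an idea studied for a single task by Littlestone and Mesterharm~\cite{LM96}. We combine it with the normal mixture of Robbins~\cite{Rob70} and a two-level prior, in the spirit of~\cite{KAW12}, that first decides which features are shared and then which tasks use them. The resulting potential is a sum over features, so it is cheap to evaluate and never increases.

\medskip\noindent\textbf{General Concept Classes.}
The central feature of the theorem of~\cite{BBTUZ22} is that $m$ does not grow with $d$. We show that this does not depend on margins or linearity.

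\begin{theorem}[Informal]\label{thm:intro-general}
Fix a constant accuracy. Suppose $\cC$ has a distribution-free polynomial-time learner using $N\ge\log d$ samples, and at most $L$ concepts are possible once the shared features are known, where $2\le L\le\poly(d)$. Then $\cC$ can be multitask learned in polynomial time with $O(L\log d)$ tasks and $O(N\log(L)/\log d)$ samples-per-task.
\end{theorem}

Since $L\le 2^{2^k}$, a learner with $N=c(k)\log d$ gives a per-task cost that depends on $k$ alone. The reduction pools tasks that have the same target, as is also done in collaborative learning with several labeling functions~\cite{DQ24}. The pools we need are small enough to be found by exhaustive search.

\medskip\noindent\textbf{A Distribution-Free Separation.}
Theorem~\ref{thm:intro-general} uses more than $L$ tasks, and $L$ can be superpolynomial in $k\log d$. With somewhat fewer tasks, an efficient algorithm may gain nothing from sharing.

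\begin{theorem}[Informal]\label{thm:intro-sep}
Let $k=\lceil\log\log d\rceil$, and assume that some class of $k$-juntas, such as parities, cannot be learned in polynomial time from $d^{o(1)}$ samples over some distribution. Then there is a class of $O(k)$-juntas such that, at constant accuracy:
\begin{enumerate}
\item it is learnable over every distribution in polynomial time from $O(k\log d)$ samples;
\item it is multitask learnable over all distributions in time $d^{O(k)}$ with $O(k^2)$ samples-per-task and $O(k\log d)$ samples in total;
\item every polynomial-time multitask learner needs either $\Omega(k\log d)$ samples-per-task or more than $2^{k^2}=(\log d)^{\omega(1)}$ tasks.
\end{enumerate}
\end{theorem}

For this class Theorem~\ref{thm:intro-general} succeeds with $O(k^3)$ samples-per-task and $2^{k^2+O(k)}$ tasks, so the threshold in the third item is nearly exact. The formal statement allows general parameters. As in~\cite{BBTUZ22}, the class is artificial, the set of shared features plays the role of a secret, and the learner may output any efficiently computable hypotheses. Using a secret to create a gap between efficient and inefficient sample complexity goes back to~\cite{DGR99,Ser00}.

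\section{Preliminaries}\label{sec:prelims}

We write $\log$ for the base-two logarithm and set $\sign(0)=+1$. For $f:\bits^d\to\bits$, $\Rel(f)$ is the set of coordinates on which $f$ depends. Let $\cV_k=\{V\subseteq[d]:|V|\le k\}$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. The error of a hypothesis $h$ on task $i$ is $\err^{(i)}(h)=\Pr_{(x,y)\sim D^{(i)}}[h(x)\ne y]$.

\begin{definition}[Multitask learning~\cite{BBTUZ22}]\label{def:mtl}
Let $\cV\subseteq 2^{[d]}$. An algorithm \emph{$\cV$-multitask learns} $\cC$ with $n$ tasks, $m$ samples-per-task and accuracy $(\eps,\delta)$ if the following holds. Take any $f^{(1)},\dots,f^{(n)}\in\cC$ with $\bigcup_i\Rel(f^{(i)})\in\cV$, and any distributions $D^{(i)}$ labeled by $f^{(i)}$. Given $m$ independent samples from each $D^{(i)}$, the algorithm outputs $h^{(1)},\dots,h^{(n)}$ such that $\frac1n\sum_i\err^{(i)}(h^{(i)})\le\eps$ with probability at least $1-\delta$.
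\end{definition}

We use one standard concentration bound.

\begin{fact}\label{fact:conc}
Let $\xi_1,\dots,\xi_T\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\E[\xi_t\mid\mathcal F_{t-1}]$. With probability at least $1-\delta$, $\sum_t\mu_t\le2\sum_t\xi_t+2\ln(1/\delta)$.
\end{fact}
\begin{proof}
We have $\E[e^{-\xi_t}\mid\mathcal F_{t-1}]=1-(1-1/e)\mu_t\le e^{-\mu_t/2}$. Hence $\exp(\sum_t(\mu_t/2-\xi_t))$ has expectation at most $1$, and Markov's inequality applies.
\end{proof}

\paragraph{Attribute-efficient learning.}
The case $n=1$ of Definition~\ref{def:mtl} is distribution-free PAC learning. A class of functions with at most $k$ relevant variables (\emph{$k$-juntas}) is \emph{attribute-efficient learnable}~\cite{Lit88} if it has a polynomial-time PAC learner that uses $\poly(k\log d)$ samples at any fixed accuracy. Throughout, the hypotheses of a polynomial-time learner can be evaluated in polynomial time, and a learner is stopped at its time bound if its input violates its promise.

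\section{Efficient multitask learning of halfspaces}\label{sec:halfspaces}

\begin{definition}[\cite{BBTUZ22}]
For $\gamma\in(0,1]$, the class $\cC_\gamma$ consists of the functions $\sign(\theta\cdot x)$ with $\|\theta\|_2=1$ and $|\theta\cdot x|\ge\gamma$ for all $x\in\bits^d$.
\end{definition}

Our main theorem is stated below. Running times count arithmetic operations and evaluations of $\exp$ and $\ln$. We discuss precision after Proposition~\ref{prop:time}.

\begin{theorem}[Multitask learning of large-margin halfspaces]\label{thm:main}
Let $1\le k\le d$, $s=\min\{k,\lfloor\gamma^{-2}\rfloor\}$ and $\eps,\delta\in(0,1)$. If
\[
m\ge\frac{32\,s\ln(e^2k/s)}{\gamma^2\eps}
\qquad\text{and}\qquad
nm\ge\frac{32\,k\ln(ed/k)}{\gamma^2\eps}+\frac{8\ln(1/\delta)}{\eps},
\]
then a deterministic one-pass algorithm $\cV_k$-multitask learns $\cC_\gamma$ with $n$ tasks, $m$ samples-per-task and accuracy $(\eps,\delta)$, in time $O(nmd)$.
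\end{theorem}

Note that $s\ln(e^2k/s)\le\min\{2k,\ \gamma^{-2}\ln(e^2k)\}$, which gives the bound in the abstract.

The proof needs a margin only on the support of each distribution, and only for the tasks whose error is being measured. To state this, fix any integer $s\in[d]$, any $\gamma>0$, and arbitrary distributions $D^{(1)},\dots,D^{(n)}$ over $\bits^d\times\bits$. For $k\ge s$, call a nonempty set $I\subseteq[n]$ \emph{$k$-related} if there are a set $V$ of $k$ coordinates and $s$-sparse unit vectors $\theta^{(i)}$, $i\in I$, supported in $V$, such that $y\,\theta^{(i)}\cdot x\ge\gamma$ on the support of $D^{(i)}$.

\begin{theorem}[All related subsets at once]\label{thm:subsets}
Let $\gamma\le1$ and $\ell=2+\lceil\log(nd)\rceil$. There is an algorithm that is given $s$, $\gamma$ and the samples, runs in time $O(nmd\ell)$, and has the following guarantee. With probability at least $1-\delta$, for every $k$ and every $k$-related set $I$,
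\[
\frac1{|I|}\sum_{i\in I}\err^{(i)}(h^{(i)})
=O\left(\frac{s}{\gamma^2m}\ln\frac{enk}{s|I|}+\frac{\gamma^{-2}k\ln(d\ell)+\ln(1/\delta)}{|I|\,m}\right).
\]
\end{theorem}

We first check that the tasks of Theorem~\ref{thm:main} form a $k$-related set.

\begin{fact}\label{fact:sparse}
If $f\in\cC_\gamma$, then $|\Rel(f)|\le\gamma^{-2}$, and some unit vector $\theta$ supported in $\Rel(f)$ satisfies $f(x)\,\theta\cdot x\ge\gamma$ for all $x$.
\end{fact}
\begin{proof}
Let $v$ be a unit vector with $f(x)\,v\cdot x\ge\gamma$ for all $x$. If $j\in\Rel(f)$, then flipping $x_j$ at some point changes $v\cdot x$ by at least $2\gamma$, so $|v_j|\ge\gamma$. This proves the first claim. Averaging the inequality $f(x)\,v\cdot x\ge\gamma$ over the irrelevant coordinates shows that it also holds for the restriction of $v$ to $\Rel(f)$. That restriction is nonzero and has norm at most $1$, so we may normalize it.
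\end{proof}

The algorithm is an online learner. It receives triples $(i,x,y)$, where $i$ is a task, and predicts $y$ from $(i,x)$. Its state consists of integer counters: $M_i$ is the number of mistakes so far on task $i$, and $G_{ij}$ is the sum of $yx_j$ over those mistakes. Its parameters are $s$, $\gamma$, a number $p\in(0,1]$ and a finite set $Q\subset(0,1]$. Let $a=2s/\gamma^2$, and for $t\ge0$ define
\begin{equation}\label{eq:B}
B(g,t)=\E_{\beta\sim N(0,1/a)}\big[e^{\beta g-\beta^2t/2}\big]=\sqrt{\frac a{a+t}}\,\exp\Big(\frac{g^2}{2(a+t)}\Big).
\end{equation}
The potential of feature $j$ and the total potential are
\begin{equation}\label{eq:Phi}
\Phi_j=\ln\Big(1+p\sum_{q\in Q}\ \prod_{i\in[n]}\frac{1+q\,B(G_{ij},M_i)}{1+q}\Big),
\qquad \Phi=\sum_{j\in[d]}\Phi_j .
\end{equation}
Informally, $B(G_{ij},M_i)$ is the evidence that feature $j$ is correlated with the label on the mistakes of task $i$. The number $p$ is the prior odds that a feature is shared, and $q$ is the prior odds that a task uses a given shared feature.

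\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\vspace{3pt}
\textsc{SharedBayes}$(s,\gamma,p,Q)$:

\smallskip
Set all $M_i$ and $G_{ij}$ to $0$. For each example $(i,x,y)$:
\begin{enumerate}
\item (Compute weights). For $j\in[d]$ and $z\in\bits$, let $\Phi_j^{z}$ be the value of $\Phi_j$ when $(G_{ij},M_i)$ is replaced by $(G_{ij}+z,M_i+1)$. Set $w_j=\frac12(\Phi_j^{+1}-\Phi_j^{-1})$.
\item (Predict). Output $\sign(w\cdot x)$.
\item (Update on a mistake). If the prediction is not $y$, set $M_i\leftarrow M_i+1$, and set $G_{ij}\leftarrow G_{ij}+yx_j$ for all $j\in[d]$.
\end{enumerate}
\vspace{1pt}
\end{minipage}}
\caption{The online multitask learner.}
\label{fig:alg}
\end{figure}

The algorithm is shown in Figure~\ref{fig:alg}. We show that its potential never increases, and that many mistakes would force the potential to be large.

\begin{lemma}[The potential never increases]\label{lem:upper}
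On every sequence of examples, $\Phi\le dp|Q|$ at all times.
\end{lemma}
\begin{proof}
Since $B(0,0)=1$, initially $\Phi=d\ln(1+p|Q|)\le dp|Q|$. The state changes only on a mistake, so consider a mistake on $(i,x,y)$. From $\cosh\beta\le e^{\beta^2/2}$ and~\eqref{eq:B},
\[
\tfrac12\big(B(g+1,t+1)+B(g-1,t+1)\big)\le B(g,t).
\]
With the counters of the other tasks fixed, $e^{\Phi_j}$ is an increasing affine function of $B(G_{ij},M_i)$. Therefore $\frac12\big(e^{\Phi_j^{+1}}+e^{\Phi_j^{-1}}\big)\le e^{\Phi_j}$, and concavity of the logarithm gives $\frac12(\Phi_j^{+1}+\Phi_j^{-1})\le\Phi_j$. As $yx_j\in\bits$, the new potential of feature $j$ is
\[
\Phi_j^{yx_j}=\tfrac12(\Phi_j^{+1}+\Phi_j^{-1})+yx_jw_j\le\Phi_j+yx_jw_j .
\]
Summing over $j$, the potential increases by at most $y\,w\cdot x$. This is nonpositive because the prediction was wrong.
\end{proof}

For a vector $\theta$, let $H_i(\theta)$ be the sum of the hinge loss $\max\{0,1-y\,\theta\cdot x/\gamma\}$ over the examples of task $i$ seen so far. It is zero when $\theta$ classifies these examples with margin $\gamma$.

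\begin{lemma}[Mistakes create evidence]\label{lem:evidence}
Let $\theta$ be a unit vector supported in a set $U$ of exactly $s$ coordinates. For every task $i$,
\[
\sum_{j\in U}\ln B(G_{ij},M_i)\ge\frac{\gamma^2M_i}4-s-\gamma^2H_i(\theta).
\]
\end{lemma}
\begin{proof}
By the definition of the counters, $\sum_j\theta_jG_{ij}\ge\gamma(M_i-H_i(\theta))$. Apply the inequality $g^2/(2c)\ge ug-u^2c/2$ with $g=G_{ij}$, $c=a+M_i$ and $u=\gamma\theta_j$, and sum over $j\in U$:
\[
\sum_{j\in U}\frac{G_{ij}^2}{2(a+M_i)}\ge\gamma^2\big(M_i-H_i(\theta)\big)-\frac{\gamma^2(a+M_i)}2=\frac{\gamma^2M_i}2-s-\gamma^2H_i(\theta).
\]
The square roots in~\eqref{eq:B} contribute $-\frac s2\ln(1+M_i/a)\ge-\frac{sM_i}{2a}=-\frac{\gamma^2M_i}4$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}[Mistake bound]\label{lem:mistakes}
Consider any sequence of examples. Let $I\subseteq[n]$, let $V$ be a set of $k\ge s$ coordinates, and for $i\in I$ let $\theta^{(i)}$ be an $s$-sparse unit vector supported in $V$. For every $q\in Q$,
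\[
\sum_{i\in I}M_i\le\frac4{\gamma^2}\Big(dp|Q|+k\ln\frac1p+nkq+s|I|\ln\frac eq\Big)+4\sum_{i\in I}H_i(\theta^{(i)}).
\]
\end{lemma}
\begin{proof}
For $i\in I$, choose $U_i\subseteq V$ of size $s$ containing the support of $\theta^{(i)}$. For $j\notin V$ we use $\Phi_j\ge0$. For $j\in V$ we keep only the term for $q$ inside the logarithm in~\eqref{eq:Phi}. Its denominators multiply to $(1+q)^n\le e^{nq}$. We bound the numerator of task $i$ from below by $qB(G_{ij},M_i)$ if $i\in I$ and $j\in U_i$, and by $1$ otherwise. This gives
\[
\Phi_j\ge\ln p-nq+\sum_{i\in I:\ j\in U_i}\big(\ln q+\ln B(G_{ij},M_i)\big).
\]
Sum over $j\in V$ and apply Lemmas~\ref{lem:upper} and~\ref{lem:evidence}:
\[
dp|Q|\ge k\ln p-nkq+\sum_{i\in I}\Big(s\ln q+\frac{\gamma^2M_i}4-s-\gamma^2H_i(\theta^{(i)})\Big).
\]
Rearranging proves the claim.
\end{proof}

\begin{proposition}[Running time]\label{prop:time}
After initializing its counters, \textsc{SharedBayes} takes $O(d|Q|)$ operations per example.
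\end{proposition}
\begin{proof}
Store the product in~\eqref{eq:Phi} for each pair $(j,q)$. Computing $\Phi_j^{\pm1}$, or making an update, replaces one factor in each of these products.
\end{proof}

Exact real arithmetic is not needed. Suppose there are $T$ examples and each $w_j$ is computed to within $1/(dT)$. Then $y\,w\cdot x\le1/T$ on each mistake, so the bound of Lemma~\ref{lem:upper} grows by at most $1$, and only the constants in our theorems change. If the products are stored as logarithms, numbers of $O(\log(ndT/\gamma))$ bits suffice for the parameters used below.

\subsection{Generalization based on mistake bounds}

We use a standard online-to-batch conversion (cf.~\cite{Lit89}). Feed the samples to a deterministic online learner in $m$ rounds, where round $t$ presents the $t$-th sample of each task in turn. Let $h_t^{(i)}$ be the classifier that the learner applies to the $t$-th sample of task $i$. The output $h^{(i)}$ is the majority vote of $h_1^{(i)},\dots,h_m^{(i)}$. For \textsc{SharedBayes} this is a majority of $m$ halfspaces, whereas the algorithm of~\cite{BBTUZ22} returns one halfspace per task.

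\begin{lemma}\label{lem:batch}
For each fixed $I\subseteq[n]$, with probability at least $1-\delta$,
\[
\sum_{i\in I}\err^{(i)}(h^{(i)})\le\frac4m\Big(\sum_{i\in I}M_i+\ln\frac1\delta\Big),
\]
where $M_i$ is the final number of mistakes on task $i$.
\end{lemma}
\begin{proof}
The classifier $h_t^{(i)}$ depends only on earlier examples. Given them, it errs on the $t$-th sample of task $i$ with probability $\err^{(i)}(h_t^{(i)})$. By Fact~\ref{fact:conc}, with probability at least $1-\delta$,
\[
\sum_{i\in I}\sum_{t\in[m]}\err^{(i)}(h_t^{(i)})\le2\sum_{i\in I}M_i+2\ln(1/\delta).
\]
Wherever the majority is wrong, at least half of the voters are wrong. Hence $\err^{(i)}(h^{(i)})\le\frac2m\sum_t\err^{(i)}(h_t^{(i)})$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:subsets}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{SharedBayes} with $p=k/d$ and $Q=\{s/k\}$. Let $V$ be a set of $k$ coordinates containing every $\Rel(f^{(i)})$. Fact~\ref{fact:sparse} provides $s$-sparse unit vectors supported in $V$ with zero hinge loss. Lemma~\ref{lem:mistakes} with $I=[n]$ gives
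\[
\sum_{i\in[n]}M_i\le\frac4{\gamma^2}\Big(k\ln\frac{ed}k+ns\ln\frac{e^2k}s\Big).
\]
By Lemma~\ref{lem:batch}, with probability at least $1-\delta$ the average error is at most
\[
\frac{16\,s\ln(e^2k/s)}{\gamma^2m}+\frac{16\,\gamma^{-2}k\ln(ed/k)+4\ln(1/\delta)}{nm}\le\frac\eps2+\frac\eps2 .
\]
The running time follows from Proposition~\ref{prop:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsets}]
Use $Q=\{1,2^{-1},\dots,2^{-(\ell-1)}\}$ and $p=1/(d\ell)$. Apply Lemma~\ref{lem:batch} to every nonempty $I$ with failure probability $\delta_I=\delta\,2^{-|I|}/\binom n{|I|}$. These probabilities sum to at most $\delta$, and
\[
\ln(1/\delta_I)\le\ln(1/\delta)+|I|\ln(2en/|I|).
\]
If $I$ is $k$-related, then $q^*=s|I|/(nk)$ lies in $[1/(nd),1]$, so some $q\in Q$ satisfies $q^*/2<q\le q^*$. For this $q$, Lemma~\ref{lem:mistakes} gives
\[
\sum_{i\in I}M_i\le\frac4{\gamma^2}\Big(1+k\ln(d\ell)+s|I|\ln\frac{2e^2nk}{s|I|}\Big).
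\]
This bound is at least $|I|\ln(2en/|I|)$, because $k\ge s\ge1$ and $\gamma\le1$. Substituting into Lemma~\ref{lem:batch} and dividing by $|I|$ proves the error bound. The running time follows from Proposition~\ref{prop:time}.
\end{proof}

\section{Efficient multitask learning of general classes}\label{sec:general}

We now turn an arbitrary single-task learner into a multitask learner.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-general}]\label{thm:general}
Let $d\ge2$. Suppose $\cC$ has a distribution-free learner $\cA$ with accuracy $(\eps,1/2)$ that uses $N$ samples. Suppose that for each $V\in\cV$, at most $L$ functions $f\in\cC$ have $\Rel(f)\subseteq V$. Let $K=\lceil L/\eps\rceil$ and $b=\lceil\ln(d)/\ln(2eK)\rceil$. If
\[
n\ge Kb\qquad\text{and}\qquad m\ge\frac{N+4\ln(12nd/\delta)}{\eps b},
\]
then $\cC$ is $\cV$-multitask learnable with $n$ tasks, $m$ samples-per-task and accuracy $(4\eps,\delta)$. The learner makes $O(nd\log(nd/\delta))$ calls to $\cA$, and runs in polynomial time if $\cA$ does.
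\end{theorem}

\begin{proof}
Partition the tasks into blocks with sizes between $Kb$ and $2Kb$. A \emph{pool} is a set of $b$ tasks from one block. Each block has at most $(2eK)^b\le2eKd$ pools and there are at most $n/K$ blocks, so there are at most $6nd$ pools.

For each pool, run $\rho=\lceil\log(12nd/\delta)\rceil$ independent \emph{trials}. A trial draws $N$ positions uniformly with replacement from the $bm$ examples of the pool, and runs $\cA$ on these examples. It \emph{passes} if the resulting hypothesis errs on at most $\eps bm$ of the examples of the pool. Greedily choose a maximal family of disjoint pools that each have a passing trial. Every task in a chosen pool receives the hypothesis of that trial, and every remaining task receives the constant $+1$.

We first show that few tasks remain. If all tasks in a pool have the same target, then the uniform distribution on its examples is labeled by a function in $\cC$, so each of its trials passes with probability at least $1/2$. With probability at least $1-6nd\,2^{-\rho}\ge1-\delta/2$, every such pool has a passing trial. In that case maximality implies that, in each block, fewer than $b$ tasks remain for each of the at most $L$ targets. So the remaining tasks are at most an $L/K\le\eps$ fraction of all tasks.

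Next we show that passing hypotheses are accurate. Fix a trial for a pool $J$. Condition on the positions drawn, the examples at those positions, and the coins of $\cA$. This fixes the hypothesis $h$. The other examples of the pool, which are all but at most $N$ of them, are still independent draws from their distributions. Let $\delta'=\delta/(12nd\rho)$. By Fact~\ref{fact:conc}, except with probability $\delta'$, if the trial passes then
\[
m\sum_{i\in J}\err^{(i)}(h)-N\le2\eps bm+2\ln(1/\delta').
\]
Since $\ln(1/\delta')\le2\ln(12nd/\delta)$, the assumption on $m$ turns this into $\frac1b\sum_{i\in J}\err^{(i)}(h)\le3\eps$. A union bound over all trials costs $\delta/2$. The remaining tasks add at most $\eps$ to the average error.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Halfspaces}

Both lower bounds for halfspaces arrange the tasks in the same way. We split them into $g\le n$ groups of size at most $2n/g$. Each group receives an independent random target, which is a majority of at most $s$ of the first $w$ coordinates. The targets depend on at most $k$ coordinates in total in each of the two cases
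\begin{equation}\label{eq:cases}
(g,w)=(n,k)\qquad\text{and}\qquad(g,w)=(\lfloor k/s\rfloor,d).
\end{equation}
We assume $n\ge k/s$, since fewer tasks cannot use $k$ features.

\begin{theorem}\label{thm:info}
Let $2\le k\le d$, $s=\min\{k,\lfloor\gamma^{-2}\rfloor\}$, $n\ge k/s$, $\eps\le1/16$ and $\delta\le1/8$. Every algorithm that $\cV_k$-multitask learns $\cC_\gamma$ with accuracy $(\eps,\delta)$ has
\[
m=\Omega\Big(\frac{s\ln(ek/s)}\eps\Big)\qquad\text{and}\qquad nm=\Omega\Big(\frac{k\ln(ed/k)+\ln(1/\delta)}\eps\Big).
\]
\end{theorem}
\begin{proof}
We adapt the argument of~\cite{EHKV89}. Let $\sigma$ be the largest odd integer that is at most $\max\{1,s/2\}$, so that $s/6\le\sigma\le k/2$. A majority of $\sigma$ variables has margin $\sigma^{-1/2}\ge\gamma$. Fix one of the cases in~\eqref{eq:cases} and let $\ell=\lfloor\log(w/\sigma)\rfloor\ge1$. Take $\sigma$ disjoint blocks of $2^\ell$ coordinates in $[w]$, and index each block by $\bits^\ell$. A random target is the majority of one uniformly chosen coordinate from each block.

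For $b\in[\sigma]$ and $c\in[\ell]$ define a point as follows. In block $b$, the coordinate with index $v$ equals $v_c$. Half of the other blocks are all $+1$ and half are all $-1$, and coordinates outside the blocks are $+1$. The label of this point is the $c$-th bit of the index chosen in block $b$. We thus have $P=\sigma\ell=\Omega(s\ln(ew/s))$ points with independent uniform labels. Every task spreads mass $16\eps$ evenly over these points, and puts the rest on the all-ones point, whose label is always $+1$.

Suppose $nm\le gP/(64\eps)$. Then a given group sees a given one of the $P$ points with probability at most $(2nm/g)(16\eps/P)\le1/2$, and unseen labels are uniform given all the data. Let $Z\le16\eps$ be the contribution of the $P$ points to the average error. Then $\E Z\ge4\eps$, so $\Pr[Z>\eps]\ge1/5>\delta$, a contradiction. Hence $nm>gP/(64\eps)$. The two cases of~\eqref{eq:cases} give the bound on $m$ and the first term of the bound on $nm$.

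For the last term, give all tasks the same random target. Put mass $4\eps$ on one of the $P$ points and the rest on the all-ones point. The former is unseen with probability at least $e^{-8\eps nm}$, and then the average error is at least $2\eps$ with probability at least $1/2$. So $\delta\ge\frac12e^{-8\eps nm}$.
\end{proof}

We next address the factor $\gamma^{-2}$ between Theorems~\ref{thm:main} and~\ref{thm:info}. Let $s$ be odd, and divide $s^2$ coordinates into $s$ blocks of size $s$. In the \emph{planted majority problem} we see $N$ examples $(x,y)\in\bits^{s^2}\times\bits$. Under the null distribution they are independent and uniform. Under the planted distribution, a set $S$ is formed by choosing one uniform coordinate from each block, and the examples are independent and uniform subject to $\sum_{j\in S}x_j=y$. We write $\E_0$ and $\E_1$ for the two expectations. The problem is a Boolean analogue of the negative-spike problems used for sparse regression in~\cite{BDT24,KKMR24}.

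\begin{proposition}\label{prop:lowdeg}
Let $s$ be odd and $\gamma=s^{-1/2}$.
\begin{enumerate}
\item Let $d\ge s^2$, $k\ge s$, $n\ge k/s$ and $\eps+\delta\le1/4$. A $\cV_k$-multitask learner for $\cC_\gamma$ with accuracy $(\eps,\delta)$ gives, with $\poly(n,m,d)$ overhead, a test for planted majority with advantage at least $1/4$ that uses at most $4nms/k+1$ examples. If $k\ge s^2$, it also gives such a test using $m+1$ examples.
\item Let $F$ be a polynomial of degree at most $\Delta$ in $N$ examples, and suppose $\lambda=(N+\Delta)\Delta/s^2\le1/2$. Then $(\E_1F-\E_0F)^2\le32\lambda\operatorname{Var}_0(F)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, use the second case of~\eqref{eq:cases}, where groups have at most $4ns/k$ tasks. If $k\ge s^2$ we may instead use the first case, where groups are single tasks. Choose a uniformly random task $i$ and distribute all but one of the input examples among its group. Generate the data of the other groups from independent planted distributions, and pad all examples to dimension $d$ with constants. Accept if $h^{(i)}$ is correct on the last input example. Under the null distribution this has probability $1/2$. Under the planted distribution the learner's input is a valid instance that is independent of $i$, so we accept with probability at least $1-\eps-\delta$.

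For the second part, let $\chi_\alpha$ range over multilinear monomials. By Cauchy--Schwarz it suffices to show that
\[
\sum_{1\le|\alpha|\le\Delta}(\E_1\chi_\alpha)^2=\E_{S,S'}\sum_{1\le|\alpha|\le\Delta}\E_1[\chi_\alpha\mid S]\,\E_1[\chi_\alpha\mid S']\le32\lambda,
\]
where $S,S'$ are independent. Let $h=s+1$ and $J=|S\cap S'|+1$. In one example, $(x_S,-y)$ is a uniform balanced vector in $\bits^h$. Every balanced $v$ satisfies $\prod_j(1+v_jz)=(1-z^2)^{h/2}$. By symmetry, a monomial in $(x_S,y)$ therefore has mean zero if its degree is odd, and mean $\pm\binom{h/2}t/\binom h{2t}$ if its degree is $2t$. Monomials involving any other coordinate have mean zero. So for one example, the monomials of degree $2t$ contribute at most
\[
\binom J{2t}\binom{h/2}t^2\Big/\binom h{2t}^2\le\binom J{2t}\Big/\binom h{2t}\le(J/s)^{2t}.
\]
For $N$ examples there are $\binom{N+t-1}t\le(N+\Delta)^t/t!$ ways to divide a degree $2t\le\Delta$ into even parts. Since $J-1$ is binomial with parameters $s$ and $1/s$, we have $\E e^J\le e^e<16$, and so $\E J^{2t}\le16\,(2t)!$. Finally $(2t)!/t!\le\Delta^t$, so the whole sum is at most $16\sum_{t\ge1}\lambda^t\le32\lambda$.
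\end{proof}

The low-degree heuristic (see~\cite{Wei25}) reads the second part as saying that polynomial-time tests need $s^{2-o(1)}$ examples. If this is correct, then for parameters polynomial in $1/\gamma$, efficient multitask learners need $nm\ge k\gamma^{-2+o(1)}$ when $k\ge\gamma^{-2}$ and $d\ge\gamma^{-4}$, and $m\ge\gamma^{-4+o(1)}$ when $k\ge\gamma^{-4}$. Both exponents match Theorem~\ref{thm:main}.

\subsection{A distribution-free separation}

We start from the same kind of class as~\cite{BBTUZ22}. Let $\cG=\{g_V:V\in\cV_k\}$, where $\Rel(g_V)\subseteq V$ and $g_V(x)$ is computable from $(V,x)$ in polynomial time. Let $D_x$ be a distribution on $\bits^d$. In this subsection $k,t,R,n,m$ are functions of $d$ that are at most $\poly(d)$ and computable in $\poly(d)$ time, and $t$ is a power of two. An algorithm is said to learn a class if it does so for all sufficiently large $d$.

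\begin{definition}
Let $U=\bits^{\log t}$. A \emph{table} is an array $X=(X_{r,u})_{r\in[R],\,u\in U}$ of points of $\bits^d$. The class $\cC_X$ consists of the functions on $\bits^d\times U$ given by
\[
f_{V,r}(x,u)=\begin{cases}+1&\text{if $g_V(X_{r,u})=+1$, or if $x_j=+1$ for some $j\in V$,}\\-1&\text{otherwise,}\end{cases}
\]
for $V\in\cV_k$ and $r\in[R]$. We let $\cV'$ be the family of sets of coordinates that contain at most $k$ coordinates of $x$.
\end{definition}

Each $f_{V,r}$ is a $(k+\log t)$-junta. A learner with enough data can memorize the $t$ bits $g_V(X_{r,u})$, and a learner that knows $V$ needs only to find $r$. We show that an efficient learner cannot predict the bits it has not seen, however many rows of the table it samples.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-sep}]\label{thm:sep}
Suppose that no $\poly(d)$-time algorithm learns $\cG$ over $D_x$ with accuracy $(1/4,1/4)$ from $Rt$ examples. Then there are tables $X=X(d)$ such that:
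\begin{enumerate}
\item For all $\eps,\delta$, the class $\cC_X$ is learnable over every distribution in polynomial time, with accuracy $(\eps,\delta)$, from $O((t+k\log d+\log(1/\delta))/\eps)$ samples.
\item For all $\eps,\delta$, the class $\cC_X$ is $\cV'$-multitask learnable with accuracy $(\eps,\delta)$ in time $(2d)^k\poly(d)$, given $X$, whenever $m\ge2\ln(2^kR+1)/\eps$ and $nm\ge2(k\ln d+\ln(1/\delta))/\eps$.
\item No $\poly(d)$-time algorithm, even given $X$, $\cV'$-multitask learns $\cC_X$ with accuracy $(1/64,1/64)$ using $n\le R$ tasks and $m\le t/64$ samples-per-task.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two items hold for every table.

\emph{Item 1.} Consider the $d+t$ Boolean features ``$x_j=+1$'' for $j\in[d]$ and ``$u=u_0$'' for $u_0\in U$. The target is a disjunction of at most $k$ features of the first kind and any number of the second kind. We run Winnow~\cite{Lit88} with initial weight $1/d$ on the first kind and $1$ on the second. It predicts $+1$ if the true features have total weight at least $1$. It doubles their weights after a false negative, and sets their weights to zero after a false positive.

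The weight of a feature of the target never decreases. On a false negative all true features have weight less than $1$, so a target feature of the first kind is doubled from a weight less than $1$. Hence there are at most $k\lceil\log d\rceil$ false negatives. The total weight starts at $t+1$, rises by less than $1$ on a false negative, and falls by at least $1$ on a false positive. So there are at most $t+1+2k\lceil\log d\rceil$ mistakes, and Lemma~\ref{lem:batch} with $n=1$ proves the claim.

\emph{Item 2.} If $f_{V,r}$ is not the constant $+1$, then $g_V(X_{r,u})=-1$ for some $u$, and so every coordinate in $V$ is relevant. Hence there is a set $W\subseteq[d]$ of size $k$ such that every target is either the constant $+1$ or some $f_{V,r}$ with $V\subseteq W$. This is a list of at most $L=2^kR+1$ functions. The learner tries each $W$ until every task has a consistent function in the list, which takes the stated time. It considers at most $d^kL^n$ tuples of hypotheses. A tuple with average error more than $\eps$ is consistent with probability at most $e^{-\eps nm}$, and $d^kL^ne^{-\eps nm}\le\delta$ by assumption.

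\emph{Item 3.} Draw all entries of all the tables $X(d)$ independently from $D_x$. Fix a polynomial-time algorithm $\cA$ and parameters $n\le R$ and $m\le t/64$. For $V\in\cV_k$, consider the instance in which task $i$ has target $f_{V,i}$, the point $x$ is always $-\mathbf 1=(-1,\dots,-1)$, and $u$ is uniform. The label of $u$ in task $i$ is then $g_V(X_{i,u})$. Call a table \emph{bad} if, for some $V$, $\cA$ does not achieve accuracy $(1/64,1/64)$ on this instance. We claim that $\Pr[X(d)\text{ is bad}]>1/64$ for infinitely many $d$.

Suppose not. We build a learner for $\cG$. It draws $Rt$ examples labeled by the unknown $g_V$ and arranges their points in a table $X$. It chooses a uniform position $(i^*,u^*)\in[n]\times U$, independent uniform $u_{i,l}\in U$ for $i\in[n]$ and $l\in[m]$, and coins for $\cA$. Its hypothesis $h$ acts on a point $z$ as follows:
\begin{enumerate}
\item[(a)] Form the table $X^z$ by replacing $X_{i^*,u^*}$ with $z$.
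\item[(b)] Run $\cA$ with the table $X^z$, giving task $i$ the points $(-\mathbf1,u_{i,l})$ with the known labels $g_V(X_{i,u_{i,l}})$.
\item[(c)] Output $h^{(i^*)}(-\mathbf1,u^*)$.
\end{enumerate}
This hypothesis can be evaluated in polynomial time.

Let $z\sim D_x$. Compare this with an ideal run, in which step (b) uses the labels $g_V(X^z_{i,u_{i,l}})$. The table $X^z$ has independent entries from $D_x$ and is independent of $(i^*,u^*)$. So in the ideal run the output of $\cA$ is independent of $(i^*,u^*)$, even given $X^z$. Since $g_V(z)=g_V(X^z_{i^*,u^*})$, the probability that step (c) is wrong in the ideal run equals the expected average error of $\cA$. For large $d$ this is at most $3/64$: we pay $1/64$ each for a bad table, for a failure of $\cA$, and for its error when it succeeds.

The real and ideal runs agree unless $u^*\in\{u_{i^*,1},\dots,u_{i^*,m}\}$, which has probability at most $m/t\le1/64$. So the expected error of $h$ is at most $1/16$. By Markov's inequality, the error of $h$ exceeds $1/4$ with probability at most $1/4$. This contradicts the assumption on $\cG$ and proves the claim.

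The tables for different $d$ are independent. By the second Borel--Cantelli lemma, with probability one $X(d)$ is bad for infinitely many $d$. There are only countably many choices of $(\cA,n,m)$, so almost every sequence of tables defeats all of them.
\end{proof}

Unlike the separation in~\cite{BBTUZ22}, both positive results hold for all distributions, and all three items can be taken at the same accuracy. If efficient learners for $\cG$ need $N_0\le\poly(d)$ examples, we may take $R=\lfloor(N_0-1)/t\rfloor$. Then an efficient multitask learner with $m=t/64$ needs $nm\ge N_0/64$ samples in total, which is the lower bound of~\cite{BBTUZ22} up to a constant.

\paragraph{Sparse parities.}
Let $\cG$ be the parities of at most $k=\lceil\log\log d\rceil$ variables. Bairaktari et al.\ instantiate their separation by assuming that the roughly $d^{1-1/k}$ examples used in~\cite{KS06} are necessary in polynomial time. We need much less. Take $R=2^{k^2}$ and let $t$ be the power of two with $k\log d\le t<2k\log d$, so that $Rt=d^{o(1)}$ and $k+\log t=O(k)$. If $Rt$ examples do not suffice, then Theorem~\ref{thm:sep} gives the three statements of Theorem~\ref{thm:intro-sep}. On the other hand, Theorem~\ref{thm:general} applies to $\cC_X$ at constant accuracy with $N=O(k\log d)$ and $L=2^{k^2+k}+1$. So an efficient learner needs $\Theta(k\log d)$ samples-per-task when there are at most $2^{k^2}$ tasks, and only $O(k^3)$ samples-per-task once there are $2^{k^2+O(k)}$ tasks.

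\end{document}
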